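\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\gq}{\gamma_{\neq}}
\newcommand{\Z}{\mathcal Z}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\opt}{opt}

\title{A Near-Quadratic Quantum Query Speedup for Multistage Discrete Simulation Optimization with Any Number of Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum computer can select a near-optimal solution among $N$ simulated alternatives with about $\sqrt N$ queries. We ask whether this remains true when the solution is chosen in stages and noise is revealed between decisions. Nesting quantum search and quantum mean estimation loses a factor at every stage, which spoils the exponent when there are many stages. We show that this loss can be avoided. Let stage $t$ have $K_t\ge2$ actions, chosen by a maximizer or a minimizer, and let $N=\prod_tK_t$. We assume that performance lies in $[0,1]$ and that the simulator can be queried in superposition over both the decisions and its random inputs, whose distribution is known. For every fixed $\alpha>0$, we find an $\epsilon$-optimal first decision and estimate the optimal value within $\epsilon$, with probability at least $1-\delta$, using $N^{1/2+\alpha}\operatorname{poly}(1/\epsilon)\log(2/\delta)$ queries. The polynomial depends only on $\alpha$. At fixed confidence, $N^{1/2+o(1)}$ queries therefore suffice whenever $\epsilon\ge N^{-o(1)}$. The exponent $1/2$ is optimal, and classical algorithms need $\Omega(N)$ queries when all stages maximize. This extends the square-root bound for uniform game trees to games with chance moves. The proof rests on a log-convex version of the adversary bound that passes through expectations without loss. Our bounds count queries, not gates.
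\end{abstract}

\section{Introduction}

Quantum computing offers two quadratic speedups that matter for simulation. One is in the accuracy of mean estimation \citep{montanaro,kothari}, and the other is in the size of a search space. \citet{hu2026a} ask whether such speedups extend to simulation optimization. Their SOGAS algorithm combines the two and selects an $\epsilon$-optimal solution among $N$ candidates with $\tilde O(\sqrt N/\epsilon)$ queries. In their problem the whole decision is made before any noise is observed, and they leave nested simulation for future work. Many simulated systems, however, are operated in stages. A manager acts, observes what happens, and acts again. Does the quadratic speedup survive when decisions and noise alternate many times?

We study this question for problems with $T$ stages and $K_t$ actions at stage $t$. There are $N=K_1\cdots K_T$ possible sequences of actions. The optimization is over policies, which may react to everything observed so far, so the number of policies is not bounded by any function of $N$. Some stages may belong to an opponent. The model includes ranking and selection, finite-horizon Markov decision processes (MDPs) with arbitrarily many states, and two-player games with chance moves.

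The noiseless case shows what is at stake. The problem is then the evaluation of a min--max tree with $N$ leaves. Recursive Grover search loses a factor at each level \citep{bcw,hmw}. If that factor is $c>1$ and every stage has $K$ actions, the total cost is
\[
(c\sqrt K)^T=N^{1/2+\log_Kc}.
\]
For binary decisions, $c=\sqrt2$ already brings the cost back to $N$. It took quantum walks and span programs to recover the exponent $1/2$ at every depth \citep{fgg,acrsz,reichardt}.

Three obstacles stand in the way of doing the same with noise.
\begin{itemize}
\item \textbf{Thresholds and averages.} Game-tree algorithms work with the question of whether a value exceeds a threshold. The answers at the children determine the answer at a maximum or a minimum. They do not determine the answer at an expectation.
\item \textbf{Nonanticipativity.} One cannot sample the noise first and then solve a deterministic tree. That would let early decisions use later noise, which can change the optimal value by a constant.
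\item \textbf{No constant loss per stage.} Mean estimation, error reduction, and conversion between values and thresholds each introduce overhead. When $T$ is proportional to $\log N$, no fixed factor above one can be paid at every stage.
\end{itemize}

In the language of simulation, one query in this paper is one run of the simulator through all $T$ stages, for a given sequence of actions and a given stream of random numbers. A quantum algorithm may make this run in superposition. The \emph{query complexity} is the number of runs.

\subsection{Main Contributions}
Our results hold for performance in $[0,1]$ and for simulators whose random inputs have a known distribution and can be supplied by the algorithm.
\begin{itemize}
\item We prove that, for every $\alpha\in(0,1/2]$, the multistage problem can be solved with optimality gap $\epsilon$ and risk level $\delta$ using at most
\[
N^{1/2+\alpha}\Bigl(\frac1{\alpha\epsilon}\Bigr)^{C\alpha^{-2}\log(1/\alpha)}\log\frac2\delta
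\]
queries, where $C$ is an absolute constant (Theorem~\ref{thm:main}). The bound has no further dependence on the number of stages or on the size of the noise space.

\item We determine the optimal exponent of $N$. For $N^{-o(1)}\le\epsilon<1/2$ and $\delta=1/3$, the quantum query complexity is $N^{1/2+o(1)}$, whatever the stage sizes and whoever moves at each stage. With a single decision maker, classical algorithms need $\Omega(N)$ queries. In particular, planning in an MDP with $K$ actions and horizon $H$ takes $K^{H(1/2+o(1))}$ calls to the transition program at fixed accuracy and confidence (Section~\ref{sec:consequences}).

\item We introduce a complexity measure for real-valued functions of the simulator. Its logarithm is convex, so taking expectations does not increase it. A choice between two actions multiplies it by $\sqrt2$, up to a correction that we can make negligible.
\end{itemize}

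To our knowledge, this is the first bound with exponent $1/2+o(1)$ that allows noise after every decision while the number of actions per stage stays bounded. The dependence on $\epsilon$ is polynomial for fixed $\alpha$, but we do not claim that it is optimal. For one stage, SOGAS has a better bound. We also do not bound the number of gates between queries.

\subsection{Related Literature}

For one stage, \citet{wang2021} give a quantum algorithm for best-arm identification, and \citet{hu2026a} treat bounded simulation output. \citet{hu2026b} study quantum Monte Carlo tree search and prove instance-dependent bounds.

For trees without noise, \citet{fgg} obtain the square-root speedup for balanced NAND trees. \citet{acrsz} evaluate any AND--OR formula with $N^{1/2+o(1)}$ queries, and \citet{reichardt} improves this to $O(\sqrt N)$. \citet{cgy} treat min--max trees with numerical leaves. The matching lower bound is due to \citet{barnum}.

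For nested expectations, \citet{blanchet} obtain an almost quadratic speedup in accuracy for one nesting. \citet{sun} extend it to $D$ nestings at cost $O(\epsilon^{-1}\log^{3D+1}(1/\epsilon))$, with $D$ treated as a constant. The work closest to ours in subject is that of \citet{raat}, who propose a quantum algorithm for stochastic games. Our concern is the exponent of $N$ when the depth grows in proportion to $\log N$. Classical multistage sampling methods whose cost does not depend on the number of states include \citet{kearns}, \citet{chang}, and \citet{grill}.

Our proof uses the general adversary bound \citep{hls,reichardt} in the factorization-norm form of \citet{lmrss}; see also \citet{belovs}. The convexity argument is a standard use of complex interpolation \citep{stein}. Subtracting a coarse approximation and working with the remainder is the idea behind multilevel Monte Carlo \citep{giles}. It also resembles the use of approximate value functions as penalties in \citet{brown}. What we add is the complexity measure in \eqref{eq:Phi} and the induction that carries it through a tree.

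The rest of the paper proceeds as follows. Section~\ref{sec:prelim} recalls the adversary bound. Section~\ref{sec:model} states the problem, the oracle, and the algorithm. Section~\ref{sec:analysis} contains the analysis, Section~\ref{sec:consequences} gives the lower bound and applications, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendix. Logarithms are natural unless a base is shown.

\section{Preliminaries}\label{sec:prelim}

This section fixes the query model and states the characterization of quantum query complexity on which the algorithm is built.

\subsection{Quantum Query Algorithms}

Let $\mathcal I$ and $\Sigma$ be finite sets, with the elements of $\Sigma$ encoded as bit strings. An input is a table $z\in\Z:=\Sigma^{\mathcal I}$. A query applies the unitary
\[
O_z\ket{i}\ket{s}=\ket{i}\ket{s\oplus z_i},\qquad i\in\mathcal I .
\]
An algorithm alternates queries, which may be controlled, with unitaries that do not depend on $z$. It ends with a measurement. We say that it \emph{separates} disjoint sets $D,D'\subseteq\Z$ with error $\delta$ if it accepts each $z\in D$, and rejects each $z\in D'$, with probability at least $1-\delta$. On all other inputs it still has a well-defined acceptance probability. Majority voting reduces the error from $1/3$ to $\delta$ with $O(\log(2/\delta))$ repetitions.

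\subsection{The Adversary Bound}

A \emph{kernel} is a complex matrix $F$ with rows indexed by some $D\subseteq\Z$ and columns indexed by some $D'\subseteq\Z$. We write $F\circ G$ for the entrywise product and $\one$ for the all-ones kernel. The \emph{size} of two families of vectors $(u_z)_{z\in D}$ and $(v_{z'})_{z'\in D'}$ is $\max_z\|u_z\|\cdot\max_{z'}\|v_{z'}\|$.

Let $\gamma(F)$ be the infimum of the size over all families with $F(z,z')=\langle u_z,v_{z'}\rangle$. Let $\gq(F)$ be the infimum over all families of block vectors $u_z=(u_{z,i})_{i\in\mathcal I}$ and $v_{z'}=(v_{z',i})_{i\in\mathcal I}$ with
\[
F(z,z')=\sum_{i:\,z_i\ne z'_i}\langle u_{z,i},v_{z',i}\rangle .
\]
If there are no such families, then $\gq(F)=\infty$. The next lemma is the algorithmic half of the general adversary bound.

\begin{lemma}[\citealp{reichardt,lmrss}]\label{lem:adv}
There is an absolute constant $C_0$ such that any disjoint sets $D,D'\subseteq\Z$ can be separated with error $1/3$ using at most $C_0\,\gq(\one_{D\times D'})$ queries.
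\end{lemma}

If one of the two sets is empty, no query is needed. We will combine the two norms. For $w>0$, define
\begin{equation}\label{eq:mixed}
\|F\|_w:=\inf_{F=R+G}\ \max\bigl\{\gamma(R),\ \gq(G)/w\bigr\}.
\end{equation}
The parameter $w$ plays the role of a query budget. The following rules are standard for $\gamma$ and $\gq$, and $\|\cdot\|_w$ inherits them.

\begin{lemma}[Rules for Factorization Norms]\label{lem:rules}
The functions $\gamma$ and $\|\cdot\|_w$ are norms, and $\gq$ is a norm on the kernels that vanish when $z=z'$. Let $\nu$ be any of the three.
\begin{enumerate}
\item[(a)] Transposing a kernel does not change $\nu$, and deleting rows or columns does not increase it.
\item[(b)] $\nu(F\circ G)\le\gamma(F)\,\nu(G)$. If $F(z,z')=A(z)B(z')$, then $\gamma(F)\le\max|A|\cdot\max|B|$.
\item[(c)] If the rows of $F$ are partitioned into two blocks $F_1$ and $F_2$, then $\nu(F)^2\le\nu(F_1)^2+\nu(F_2)^2$.
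\end{enumerate}
\end{lemma}

\section{Quantum Multistage Discrete Simulation Optimization}\label{sec:model}

We now state the multistage problem in the fixed-confidence setting, define access to the simulator, and present the algorithm.

\subsection{Multistage Discrete Simulation Optimization}

At stage $t=1,\dots,T$, an action $x_t$ is chosen from a set $\X_t$ of size $K_t\ge2$. A random input $\xi_t$ is then drawn and observed. After the last stage the system has performance $Y(x,\xi)$, where $x=(x_1,\dots,x_T)$ and $\xi=(\xi_1,\dots,\xi_T)$. We write $N=K_1\cdots K_T$.

Each stage is assigned in advance to a maximizer or a minimizer. For a history $s=(x_1,\xi_1,\dots,x_{t-1},\xi_{t-1})$, the optimal values are given by $V_{T+1}=Y$ and
\begin{equation}\label{eq:bellman}
V_t(s)=\opt_{x_t\in\X_t}\ \mathbb E\bigl[V_{t+1}(s,x_t,\xi_t)\bigr],
\end{equation}
where $\opt$ is $\max$ or $\min$ according to the owner of stage $t$. Replacing $Y$ by $1-Y$ if necessary, we let the first stage maximize. Put
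\[
y(x_1):=\mathbb E[V_2(x_1,\xi_1)],\qquad V^\star:=\max_{x_1\in\X_1}y(x_1).
\]
For $T=1$ this is ranking and selection.

\begin{assumption}\label{ass:model}
The inputs $\xi_1,\dots,\xi_T$ are independent, with known distributions of finite support. The unknown function $Y$ takes values in a known finite set $\Sigma$ with $\{0,1\}\subseteq\Sigma\subset[0,1]$.
\end{assumption}

\begin{remark}
One should think of $\xi_t$ as the random bits that the simulation program consumes in stage $t$. The demands, prices, or states that the program generates from these bits may depend on the whole history in an unknown way. Our bounds do not depend on $|\Sigma|$ or on the sizes of the supports.
\end{remark}

\begin{definition}[$(\epsilon,\delta)$-PAC algorithm]
An algorithm is $(\epsilon,\delta)$-probably approximately correct (PAC) if, for every $Y$, it returns $\hat x\in\X_1$ and $\hat V\in\mathbb R$ such that
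\[
\mathbb P\bigl(y(\hat x)\ge V^\star-\epsilon\ \text{ and }\ |\hat V-V^\star|\le\epsilon\bigr)\ge1-\delta .
\]
\end{definition}

\subsection{Quantum Simulation Oracle}

\begin{definition}[Quantum Simulation Oracle]\label{def:oracle}
The quantum simulation oracle is the unitary
\[
\mathcal Q\ket{x,\xi}\ket{s}=\ket{x,\xi}\ket{s\oplus Y(x,\xi)} .
\]
\end{definition}

A classical query evaluates $Y$ at one chosen pair $(x,\xi)$. The unitary $\mathcal Q$ is obtained by compiling the simulation program into a reversible circuit. Preparing the noise register with amplitudes $\sqrt{P(\xi)}$ and then applying $\mathcal Q$ gives the oracle of \citet{hu2026a}. Definition~\ref{def:oracle} grants more than black-box access to their oracle, because the algorithm may also choose the random inputs. This is possible whenever the source code is available, which is how they motivate their model.

From now on, $\mathcal I$ is the set of pairs $(x,\xi)$, and we identify $Y$ with its table $z\in\Z$. Every value in \eqref{eq:bellman} is then a function from $\Z$ to $[0,1]$. Inequalities between such functions are meant to hold for all $z$.

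\subsection{Threshold Search}

We first split each decision into binary choices. A node is a pair $v=(s,A)$, where $s$ is a history before stage $t$ and $\emptyset\ne A\subseteq\X_t$. Its \emph{value} and \emph{weight} are
\[
f_v:=\opt_{x_t\in A}\mathbb E\bigl[V_{t+1}(s,x_t,\xi_t)\bigr],\qquad n(v):=|A|\prod_{j>t}K_j .
\]
The root has the empty history and $A=\X_1$, so its value is $V^\star$ and its weight is $N$. The tree has three kinds of nodes.
\begin{itemize}
\item If $|A|\ge2$, then $v$ is a \emph{decision node}. Its children $v_1,v_2$ split $A$ into sets of sizes $\lceil|A|/2\rceil$ and $\lfloor|A|/2\rfloor$. Thus $f_v$ is the maximum or the minimum of $f_{v_1}$ and $f_{v_2}$, and
\begin{equation}\label{eq:balance}
n(v_1)+n(v_2)=n(v),\qquad \tfrac13\le n(v_j)/n(v)\le\tfrac23 .
\end{equation}
\item If $A=\{x_t\}$, then $v$ is a \emph{chance node}. It has one child for each outcome of $\xi_t$. That child is $((s,x_t,\xi_t),\X_{t+1})$ if $t<T$ and a leaf if $t=T$. Every child has weight $n(v)$, and $f_v$ is the expectation of their values.
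\item A \emph{leaf} is a pair $i=(x,\xi)$. It has value $z_i$ and weight $1$.
\end{itemize}

Algorithm~\ref{alg:main} locates $V^\star$ on a grid. It then halves the set of first-stage actions repeatedly, keeping a half whose value is still near $V^\star$. It uses the even integer
\begin{equation}\label{eq:p}
p:=2\bigl\lceil C_2\,\alpha^{-2}\log(1/\alpha)\bigr\rceil ,
\end{equation}
where $\alpha\in(0,1/2]$ and $C_2$ is an absolute constant fixed in Appendix~\ref{app:regular}.

\begin{algorithm}[t]
\caption{Multistage Threshold Search}\label{alg:main}
\begin{algorithmic}[1]
\Require Oracle $\mathcal Q$, optimality gap $\epsilon\in(0,1)$, risk level $\delta\in(0,1)$, parameter $\alpha\in(0,1/2]$
\State $m\gets\lceil4/\epsilon\rceil$, \ $r\gets1-1/(10p)$, \ $v\gets$ root
\State Run $\textsc{Test}(v,\,k\epsilon/4,\,\epsilon/4,\,\delta/(2m))$ for $k=1,\dots,m$
\State Let $k^\star$ be the largest accepted $k$, or $0$ if there is none
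\State $\hat V\gets k^\star\epsilon/4$, \ $\tau\gets\hat V-\epsilon/4$, \ $j\gets1$
\While{$v$ is a decision node, with children $v_1,v_2$}
  \State $\Delta_j\gets\epsilon(1-r)r^{j-1}/2$
  \If{$\textsc{Test}(v_1,\tau,\Delta_j,\delta/2^{j+1})$ accepts}
     \State $v\gets v_1$, \ $\tau\gets\tau-\Delta_j$
  \Else
     \State $v\gets v_2$
  \EndIf
  \State $j\gets j+1$
\EndWhile
\State \Return the single action $\hat x$ that remains at $v$, and $\hat V$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Test}$(v,\tau,\Delta,\delta)$}\label{alg:test}
\begin{algorithmic}[1]
\State $D\gets\{z:f_v(z)\ge\tau\}$, \ $D'\gets\{z:f_v(z)\le\tau-\Delta\}$ \Comment{No queries are made}
\State Run the algorithm of Lemma~\ref{lem:adv} for $D$ and $D'$ independently $O(\log(2/\delta))$ times
\State \Return the majority answer \Comment{Separates $D$ and $D'$ with error $\delta$}
\end{algorithmic}
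\end{algorithm}

All queries are made in Algorithm~\ref{alg:test}, whose circuit depends on the known tree but not on $Y$. The main task is to show that its tests are cheap.

\section{Correctness and Query Complexity Analysis}\label{sec:analysis}

We bound the cost of a test by approximating the value $f_v$ with a function that is cheap to evaluate. For $\ell:\Z\to\mathbb R$, define its \emph{cost} by
\[
c(\ell):=\gq\bigl((\ell(z)-\ell(z'))_{z,z'\in\Z}\bigr).
\]
By Lemma~\ref{lem:rules}, $c$ is a seminorm that vanishes on constants. We call an approximation $\ell$ of $f_v$ a \emph{surrogate}. Lemma~\ref{lem:cost} shows that algorithms give cheap functions and that cheap surrogates give algorithms. Part (b) is a form of the usual hybrid argument.

\begin{lemma}[Costs and Algorithms]\label{lem:cost}
\leavevmode
\begin{enumerate}
\item[(a)] The function $z\mapsto z_i$ has cost at most $1$.
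\item[(b)] If $\pi(z)$ is the acceptance probability of an algorithm with $q$ queries, then $c(\pi)\le4q$.
\item[(c)] If $|f-\ell|\le\eta$ with $\eta>0$, then for every $\tau$ the sets $D=\{f\ge\tau\}$ and $D'=\{f\le\tau-3\eta\}$ satisfy $\gq(\one_{D\times D'})\le c(\ell)/\eta$.
\end{enumerate}
\end{lemma}

We must also track how hard it is to learn the remainder $f_v-\ell$. For $h:\Z\to\mathbb R$ and $w>0$, define
\begin{equation}\label{eq:Phi}
E_h(z,z'):=e^{h(z)-h(z')},\qquad \Phi_w(h):=\|E_h\|_w .
\end{equation}
Informally, $O(w)$ queries can distinguish values of $h$ that differ by a little more than $\log\Phi_w(h)$. Lemma~\ref{lem:rules} gives
\begin{equation}\label{eq:trivial}
\Phi_w(-h)=\Phi_w(h),\qquad \Phi_w(h)\le e^{\max h-\min h}.
\end{equation}

Lemma~\ref{lem:chance} is the reason for this definition. Multiplying the rows and columns of a kernel by phases does not change its norm, so the three-lines theorem applies. As a result, $\Phi_w$ passes through a chance node with no loss, however many outcomes the node has.

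\begin{lemma}[Chance Nodes]\label{lem:chance}
If $\mu_1,\dots,\mu_k\ge0$ sum to $1$, then
\[
\Phi_w\Bigl(\sum_j\mu_jh_j\Bigr)\le\prod_j\Phi_w(h_j)^{\mu_j}.
\]
In particular, $\Phi_w(\theta h)\le\Phi_w(h)^\theta$ for $\theta\in[0,1]$.
\end{lemma}

Lemma~\ref{lem:decision} treats a binary choice. The contributions of the two children add in squares, as in Grover search. There is a correction because the parent and its children use different surrogates.

\begin{lemma}[Decision Nodes]\label{lem:decision}
Let $f=\max(f_1,f_2)$ or $f=\min(f_1,f_2)$. Write $f=\ell+h$ and $f_j=\ell_j+h_j$, and suppose that $|h|,|h_1|,|h_2|\le a$. Then
\[
\Phi_w(h)^2\le\sum_{j=1}^2\Bigl(\Phi_w(h_j)+\frac{e^{2a}\,c(\ell-\ell_j)}{w}\Bigr)^2 .
\]
\end{lemma}

Lemma~\ref{lem:refine} turns a bound on $\Phi_w$ into a more accurate surrogate. The coefficient $1/2$ in its error bound is what leads to the optimal exponent.

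\begin{lemma}[Refinement of a Surrogate]\label{lem:refine}
There is an absolute constant $C_1\ge1$ with the following property. Let $a\ge1$ be an integer and $b\ge0$. If $|h|\le a$ and $\Phi_w(h)\le e^b$, then some $g:\Z\to\mathbb R$ satisfies
\[
|h-g|\le\frac b2+2,\qquad c(g)\le C_1a^2w .
\]
\end{lemma}

We now combine these lemmas into an invariant. With $p$ as in \eqref{eq:p}, set
\begin{equation}\label{eq:params}
\kappa:=\frac\alpha4,\qquad a:=\frac p2,\qquad b:=(1-\kappa)p-4,\qquad \Lambda:=\frac{17a\,e^{2a-b}}{\alpha}.
\end{equation}

\begin{definition}[Regular Function]\label{def:regular}
A function $f:\Z\to[0,1]$ is \emph{$B$-regular} if, for every $\eta>0$, there is $\ell:\Z\to\mathbb R$ such that
\begin{enumerate}
\item[(i)] $|f-\ell|\le\eta$;
\item[(ii)] $c(\ell)\le B\eta^{1-p}$;
\item[(iii)] $\Phi_w\bigl(\frac a\eta(f-\ell)\bigr)\le e^b$, where $w=\Lambda B\eta^{-p}$.
\end{enumerate}
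\end{definition}

\begin{lemma}[Regularity of All Values]\label{lem:regular}
For every node $v$, the value $f_v$ is $n(v)^{1/2+\alpha}$-regular. Hence $\textsc{Test}(v,\tau,\Delta,\delta)$ makes
\[
O\bigl(n(v)^{1/2+\alpha}(3/\Delta)^p\log(2/\delta)\bigr)
\]
queries, with an absolute implied constant.
\end{lemma}

The idea is easiest to see at a decision node whose children have equal weight. Lemma~\ref{lem:decision} multiplies $\Phi_w$ by about $\sqrt2$. To compensate, we approximate the children to a slightly finer accuracy $\theta\eta$. By Lemma~\ref{lem:chance}, this replaces $e^b$ with $e^{\theta b}$, which absorbs the $\sqrt2$ when $(1-\theta)b\approx\frac12\log2$. The finer accuracy raises the cost by $\theta^{-p}\approx2^{p/(2b)}$. This is close to $\sqrt2$ because $b$ is close to $p$. The constants lost in Lemma~\ref{lem:refine} are paid when the accuracy at a single node is improved. They affect the exponent of $1/\eta$, but they do not accumulate from one level to the next.

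Applying Lemma~\ref{lem:regular} to the tests in Algorithm~\ref{alg:main} gives the main result.

\begin{theorem}[Correctness and Query Complexity of Algorithm~\ref{alg:main}]\label{thm:main}
There is an absolute constant $C$ such that the following holds under Assumption~\ref{ass:model}. For every number of stages, all $K_t\ge2$, every assignment of the stages to the two players, all $\epsilon,\delta\in(0,1)$, and every $\alpha\in(0,1/2]$, Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-PAC. It makes at most
\[
N^{1/2+\alpha}\Bigl(\frac1{\alpha\epsilon}\Bigr)^{C\alpha^{-2}\log(1/\alpha)}\log\frac2\delta
\]
queries to the oracle of Definition~\ref{def:oracle}.
\end{theorem}

\section{Optimality and Applications}\label{sec:consequences}

This section keeps the assumptions of Theorem~\ref{thm:main}. Known results for noiseless trees show that the exponent $1/2$ cannot be lowered.

\begin{proposition}[Lower Bounds]\label{prop:lower}
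Let $\epsilon<1/2$ and $\delta\le1/3$. For all stage sizes and every assignment of the stages, an $(\epsilon,\delta)$-PAC quantum algorithm needs $\Omega(\sqrt N)$ queries in the worst case. If all stages maximize, a classical algorithm needs $\Omega(N)$ queries.
\end{proposition}

Letting $\alpha$ tend to zero in Theorem~\ref{thm:main} matches this exponent. Rerunning the algorithm at each stage gives a complete policy with the same exponent.

\begin{corollary}[The Optimal Exponent]\label{cor:exponent}
Let $N\to\infty$, let $\epsilon\ge N^{-o(1)}$, and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is an $(\epsilon,\delta)$-PAC algorithm with at most $N^{1/2+o(1)}$ queries. For fixed $\epsilon$, it makes at most $\sqrt N\exp\bigl(O((\log N\log\log N)^{2/3})\bigr)$ queries.
\item[(b)] With at most $N^{1/2+o(1)}$ queries in total, the maximizer can choose all of its actions online so that the expected performance is at least $V^\star-\epsilon$ against every nonanticipative opponent.
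\end{enumerate}
\end{corollary}

Consider now an MDP with $K\ge2$ actions, horizon $H$, and rewards in $[0,1]$. Suppose that it is given by a transition program that maps a time, a state, an action, and a finite string of random bits to a reward and a next state. Suppose also that this program can be run in superposition over all of its arguments. The number of states is arbitrary.

\begin{corollary}[Planning]\label{cor:mdp}
Let $H\to\infty$, let $\epsilon\ge2^{-o(H)}$, and fix $\delta\in(0,1)$. From any initial state, $K^{H(1/2+o(1))}$ calls to the transition program suffice to find an $\epsilon$-optimal first action and the optimal total reward within $\epsilon$, with probability at least $1-\delta$. The same holds for two-player zero-sum games in which the players move in a fixed order.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have shown that the square-root dependence on the number of action sequences survives, up to a factor $N^{o(1)}$, when decisions and noise alternate any number of times and $\epsilon\ge N^{-o(1)}$. In this regime, optimizing over adaptive policies has the same quantum query exponent as choosing one fixed sequence of actions.

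Three questions remain open. First, Lemma~\ref{lem:adv} does not control the number of gates, and a gate-efficient version of the tests would be needed before numerical experiments are meaningful. Second, we do not know the best trade-off between the exponents of $N$ and $1/\epsilon$, or whether $O(\sqrt N)$ queries suffice for fixed $\epsilon$. Third, our proof uses the balance condition \eqref{eq:balance}. It does not give a square-root bound for highly unbalanced trees, such as those of optimal stopping.

\appendix
\section*{Electronic Companion: Proofs}

\section{Proof of Lemma~\ref{lem:rules}}

First let $\nu$ be $\gamma$ or $\gq$. Homogeneity is clear. The Cauchy--Schwarz inequality gives $|F(z,z')|\le\nu(F)$, so $\nu(F)=0$ only if $F=0$. For the triangle inequality, rescale each factorization so that both maxima equal the square root of its size, and take direct sums. A kernel whose only nonzero entry lies at a pair $z\ne z'$ has finite $\gq$. Hence so does every kernel that vanishes when $z=z'$.

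For (a), exchange and conjugate the two families, or discard some of the vectors. For (b), tensor the vectors for $G$ with the vectors for $F$. The bound for $A(z)B(z')$ uses one-dimensional vectors.

For (c), rescale the factorizations of $F_1$ and $F_2$ so that all row vectors have norm at most $1$, and place them in orthogonal spaces. Each row keeps its own vector. Each column receives the direct sum of its two vectors, whose squared norm is at most the sum of the two squared sizes.

For $\|\cdot\|_w$, apply these facts separately to $R$ and $G$ in \eqref{eq:mixed}. For example, decompositions $F_j=R_j+G_j$ with $\gamma(R_j)\le M_j$ and $\gq(G_j)\le wM_j$ stack to a decomposition of $F$ in which both $\gamma(R)$ and $\gq(G)/w$ are at most $(M_1^2+M_2^2)^{1/2}$. Finally, $\|F\|_w\le\gamma(F)<\infty$ and $|F(z,z')|\le(1+w)\|F\|_w$. \qed

\section{Proof of Lemma~\ref{lem:cost}}

(a) When $z_i\ne z_i'$, write $z_i-z_i'=(z_i-\frac12)\cdot1-1\cdot(z_i'-\frac12)$. Each of the two terms is given by a factorization of size at most $1/2$ that uses only block $i$.

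(b) The oracle is Hermitian, so
\[
\pi(z)=\langle0|W_0O_zW_1O_z\cdots O_zW_{2q}\ket0 ,
\]
with $2q$ occurrences of $O_z$ and with contractions $W_k$ that do not depend on $z$. Replacing $z$ by $z'$ in one occurrence at a time, from right to left, gives
\[
\pi(z)-\pi(z')=\sum_{k=1}^{2q}\bigl\langle u^k_z,(O_z-O_{z'})v^k_{z'}\bigr\rangle ,
\]
where all vectors have norm at most $1$. The oracle is block diagonal in $i$, and its $i$th block is a Hermitian unitary $O_{z_i}$ that depends only on $z_i$. The same is true of a controlled query. The $k$th term therefore equals
\[
\sum_{i:\,z_i\ne z_i'}\bigl\langle O_{z_i}u^k_{z,i},v^k_{z',i}\bigr\rangle-\sum_{i:\,z_i\ne z_i'}\bigl\langle u^k_{z,i},O_{z'_i}v^k_{z',i}\bigr\rangle .
\]
This kernel has $\gq\le2$, so $c(\pi)\le4q$.

(c) We have $\ell\ge\tau-\eta$ on $D$ and $\ell\le\tau-2\eta$ on $D'$. On $D\times D'$, let
\[
F(z,z'):=\frac1{\ell(z)-\ell(z')}=\int_0^\infty e^{-s\ell(z)}e^{s\ell(z')}\,ds .
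\]
By Lemma~\ref{lem:rules}(b), $\gamma(F)\le\int_0^\infty e^{-s\eta}ds=1/\eta$. The kernel $\one$ is the entrywise product of $F$ and $\ell(z)-\ell(z')$, so $\gq(\one)\le c(\ell)/\eta$. \qed

\section{Proof of Lemma~\ref{lem:chance}}

By induction it suffices to treat two functions $h_0,h_1$ with weights $1-\theta,\theta$. For $\zeta\in\mathbb C$, let $F(\zeta):=E_{(1-\zeta)h_0+\zeta h_1}$. Its entries are entire functions of $\zeta$ and are bounded on the strip $0\le\operatorname{Re}\zeta\le1$. Put $d=h_1-h_0$. For real $\sigma$ and $s$,
\[
F(\sigma+\mathrm is)(z,z')=e^{\mathrm isd(z)}\,e^{-\mathrm isd(z')}\,F(\sigma)(z,z').
\]
Lemma~\ref{lem:rules}(b) therefore gives $\|F(\mathrm is)\|_w\le\Phi_w(h_0)$ and $\|F(1+\mathrm is)\|_w\le\Phi_w(h_1)$.

Choose a complex linear functional $L$ with $|L(G)|\le\|G\|_w$ for all kernels $G$ and with $L(F(\theta))=\|F(\theta)\|_w$. Hadamard's three-lines theorem, applied to $\zeta\mapsto L(F(\zeta))$, yields
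\[
\|F(\theta)\|_w\le\Phi_w(h_0)^{1-\theta}\,\Phi_w(h_1)^\theta .
\]
For the last claim, take $h_0=0$ and use $\Phi_w(0)\le1$. \qed

\section{Proof of Lemma~\ref{lem:decision}}

Negating all functions exchanges maxima and minima and changes neither $\Phi_w$ nor $c$. We may thus assume that $f=\max(f_1,f_2)$. Partition $\Z$ into sets $D_1,D_2$ with $f=f_j$ on $D_j$. By Lemma~\ref{lem:rules}(c), it suffices to show for each nonempty $D_j$ that
\begin{equation}\label{eq:block}
\|E_h\|_w\le\Phi_w(h_j)+e^{2a}c(\ell-\ell_j)/w\qquad\text{on }D_j\times\Z .
\end{equation}
All kernels below are restricted to $D_j\times\Z$.

Let $k:=f-\ell_j$. Then $k\ge h_j$ everywhere and $k=h_j$ on $D_j$. Hence
\[
E_k(z,z')=E_{h_j}(z,z')\,e^{h_j(z')-k(z')} .
\]
The last factor depends only on the column and is at most $1$. It follows that $\|E_k\|_w\le\Phi_w(h_j)$.

Next let $d:=h-k=\ell_j-\ell$. Differentiating $E_{k+sd}$ with respect to $s$ gives
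\[
E_h(z,z')-E_k(z,z')=\bigl(d(z)-d(z')\bigr)\int_0^1E_{(1-s)k+sh}(z,z')\,ds .
\]
The function $(1-s)k+sh$ is at most $a$ on $D_j$, because $k=h_j$ there. It is at least $-a$ everywhere, because $k\ge h_j$. So the integral is a kernel with $\gamma\le e^{2a}$. By Lemma~\ref{lem:rules}(b),
\[
\|E_h-E_k\|_w\le\gq(E_h-E_k)/w\le e^{2a}c(d)/w .
\]
The triangle inequality now gives \eqref{eq:block}. \qed

\section{Proof of Lemma~\ref{lem:refine}}

Put $s=(b+1)/2$. For each of the $2a$ integers $k=-a+1,\dots,a$, let
\[
D_k:=\{h\ge k+s\},\qquad D_k':=\{h\le k-s\}.
\]
Suppose that both sets are nonempty. On $D_k\times D'_k$ we have $\one=E_{-h}\circ E_h$ and $\gamma(E_{-h})\le e^{-2s}$. Hence
\[
\|\one\|_w\le e^{-2s}e^b=e^{-1}<\tfrac12 .
\]
So $\one=R+G$ with $\gamma(R)\le1/2$ and $\gq(G)\le w/2$. Since $R=R\circ\one$, this gives
\[
\gq(\one)\le\tfrac12\gq(\one)+\tfrac w2 .
\]
The two sets are disjoint, so $\gq(\one)$ is finite. Therefore $\gq(\one)\le w$.

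By Lemma~\ref{lem:adv} and majority voting, some algorithm separates $D_k$ and $D_k'$ with error $1/(4a)$ using $O(w\log(4a))$ queries. If one of the sets is empty, an algorithm with no queries does so. Let $\pi_k:\Z\to[0,1]$ be its acceptance probability, and define
\[
g:=-a+\sum_{k=-a+1}^a\pi_k .
\]
Lemma~\ref{lem:cost}(b) gives $c(g)=O(aw\log(4a))$, which is at most $C_1a^2w$ for a suitable $C_1$.

Fix $z$ and write $h=h(z)\in[-a,a]$. At least $h-s+a-1$ of the indices satisfy $k\le h-s$, and each of them has $\pi_k\ge1-1/(4a)$. At most $h+s+a$ indices satisfy $k<h+s$, and every other index has $\pi_k\le1/(4a)$. There are $2a$ indices in all, so
\[
h-s-\tfrac32\le g(z)\le h+s+\tfrac12 .
\]
Thus $|h-g|\le s+3/2=b/2+2$. \qed

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

\paragraph{Choice of the constant.}
We choose $C_2$ so that, for all $\alpha\in(0,1/2]$,
\begin{equation}\label{eq:conditions}
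p\ge20/\alpha\qquad\text{and}\qquad(1+C_1a\Lambda)(1-\kappa)^{p-1}\le1 .
\end{equation}
The first condition holds for $C_2\ge10$. For the second, note that $2a-b=\kappa p+4$. Hence $1+C_1a\Lambda\le C_3p^2\alpha^{-1}e^{\kappa p}$ for an absolute constant $C_3$. Since $\log(1-\kappa)\le-\kappa-\kappa^2/2$, we also have $(1-\kappa)^{p-1}\le2e^{-\kappa p-\kappa^2p/2}$. It therefore suffices that
\[
2C_3\,p^2\alpha^{-1}\le e^{\alpha^2p/32}.
\]
By \eqref{eq:p}, $p\le4C_2\alpha^{-3}$. So the left side is at most $32C_3C_2^2\alpha^{-7}$, and the right side is at least $\alpha^{-C_2/16}$. As $\alpha\le1/2$, the inequality holds once $2^{C_2/16-7}\ge32C_3C_2^2$. We fix such a $C_2\ge10$. Since $p\ge40$ and $\kappa\le1/8$, we have $b\ge a$.

\paragraph{Coarse accuracies.}
For $\eta\ge1$, the surrogate $\ell=0$ satisfies (i)--(iii) for every $f:\Z\to[0,1]$ and every $B>0$. Indeed, $c(0)=0$, and \eqref{eq:trivial} gives $\Phi_w(af/\eta)\le e^a\le e^b$.

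\medskip
We now use induction from the leaves to the root. Write $\beta=1/2+\alpha$, $f=f_v$, and $B=n(v)^\beta$.

\paragraph{Case 1: $v$ is a leaf.}
Here $B=1$. For $\eta<1$, take $\ell=f$. Then $c(\ell)\le1\le\eta^{1-p}$ by Lemma~\ref{lem:cost}(a), and $\Phi_w(0)\le1$.

\paragraph{Case 2: $v$ is a chance node.}
We have $f=\sum_j\mu_jf_j$, where the probabilities $\mu_j$ do not depend on $z$ and every $f_j$ is $B$-regular. Given $\eta$, let $\ell_j$ be the surrogate of $f_j$ at accuracy $\eta$, and set $\ell=\sum_j\mu_j\ell_j$. Conditions (i) and (ii) follow from the triangle inequality. Condition (iii) follows from Lemma~\ref{lem:chance}.

\paragraph{Case 3: $v$ is a decision node.}
Let $f_1,f_2$ be the values of the children, and let $q_j=n(v_j)/n(v)$. Then $f_j$ is $q_j^\beta B$-regular. We prove (i)--(iii) for all $\eta\ge(1-\kappa)^k$ by a second induction, on $k$. The case $k=0$ was treated above. It remains to construct a surrogate at accuracy $\eta$, given a surrogate $\ell'$ that satisfies (i)--(iii) at accuracy $\eta'=\eta/(1-\kappa)$.

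\smallskip\noindent\emph{Conditions (i) and (ii).}
Apply Lemma~\ref{lem:refine} to $h'=\frac a{\eta'}(f-\ell')$ with budget $\Lambda B(\eta')^{-p}$. It gives a function $g$ with
\[
|h'-g|\le\frac b2+2=(1-\kappa)a,\qquad c(g)\le C_1a^2\Lambda B(\eta')^{-p}.
\]
Set $\ell:=\ell'+\frac{\eta'}ag$. Then $|f-\ell|\le(1-\kappa)\eta'=\eta$, which is (i). By \eqref{eq:conditions},
\[
c(\ell)\le(1+C_1a\Lambda)B(\eta')^{1-p}=(1+C_1a\Lambda)(1-\kappa)^{p-1}B\eta^{1-p}\le B\eta^{1-p},
\]
which is (ii).

\smallskip\noindent\emph{Condition (iii).}
Let $\theta_j:=q_j^{\beta/p}\in(0,1)$ and $\eta_j:=\theta_j\eta$. Let $\ell_j$ be the surrogate of $f_j$ at accuracy $\eta_j$. These accuracies satisfy
\[
q_j^\beta B\,\eta_j^{-p}=B\eta^{-p}.
\]
So condition (iii) holds for both children with the same budget $w=\Lambda B\eta^{-p}$. Define
\[
h:=\frac a\eta(f-\ell),\qquad h_j:=\frac a\eta(f_j-\ell_j)=\theta_j\cdot\frac a{\eta_j}(f_j-\ell_j).
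\]
All three functions are bounded by $a$ in absolute value. Lemma~\ref{lem:chance} gives $\Phi_w(h_j)\le e^{\theta_jb}$. Condition (ii) for $\ell$ and for $\ell_j$ gives
\[
c\Bigl(\frac a\eta(\ell-\ell_j)\Bigr)\le\frac a\eta(\eta+\eta_j)B\eta^{-p}\le\frac{2aw}\Lambda .
\]
Apply Lemma~\ref{lem:decision} to the values and surrogates multiplied by $a/\eta$. With the triangle inequality in $\mathbb R^2$, it yields
\begin{equation}\label{eq:step}
\Phi_w(h)\le\bigl(e^{2\theta_1b}+e^{2\theta_2b}\bigr)^{1/2}+\frac{2\sqrt2\,a\,e^{2a}}\Lambda .
\end{equation}
By \eqref{eq:params}, the second term equals $\frac{2\sqrt2}{17}\alpha e^b$, which is at most $\frac\alpha6e^b$.

To bound the first term, let $t_j=\log(1/q_j)$. By \eqref{eq:balance}, $\beta t_j\le\log3<2$. The inequality $1-e^{-x}\ge x(1-x/2)$ for $x\ge0$ then gives
\[
1-\theta_j\ge\frac{\beta t_j}p\Bigl(1-\frac1p\Bigr).
\]
Since $p\ge20/\alpha$, we have $\frac bp(1-\frac1p)\ge1-\kappa-\frac5p\ge1-\frac\alpha2$. Therefore
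\[
2b(1-\theta_j)\ge(1+2\alpha)\Bigl(1-\frac\alpha2\Bigr)t_j\ge(1+\alpha)t_j ,
\]
where the last step uses $\alpha\le1/2$. Because $q_1+q_2=1$ and $q_j\le2/3$,
\[
e^{2\theta_1b}+e^{2\theta_2b}\le e^{2b}\bigl(q_1^{1+\alpha}+q_2^{1+\alpha}\bigr)\le e^{2b}(2/3)^\alpha .
\]
Finally, $(2/3)^{\alpha/2}\le e^{-\alpha/5}\le1-\alpha/6$ for $\alpha\le1/2$. So \eqref{eq:step} gives $\Phi_w(h)\le e^b$, which is (iii). This completes both inductions.

\paragraph{Cost of a test.}
Take $\eta=\Delta/3$. By (i), (ii), and Lemma~\ref{lem:cost}(c), the sets in Algorithm~\ref{alg:test} satisfy $\gq(\one_{D\times D'})\le n(v)^\beta(3/\Delta)^p$. Lemma~\ref{lem:adv} gives the stated number of queries. \qed

\section{Proof of Theorem~\ref{thm:main}}

Call a run of $\textsc{Test}(v,\tau,\Delta,\cdot)$ \emph{wrong} if it rejects although $f_v\ge\tau$, or accepts although $f_v\le\tau-\Delta$. The risk levels of all tests sum to at most $\delta$. So with probability at least $1-\delta$, no test is wrong. On this event, acceptance implies $f_v>\tau-\Delta$ and rejection implies $f_v<\tau$.

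We have $V^\star\ge(k^\star-1)\epsilon/4$, because either $k^\star=0$ or test $k^\star$ accepted. We also have $V^\star\le(k^\star+1)\epsilon/4$, because either test $k^\star+1$ rejected or $k^\star=m\ge4/\epsilon$. Hence $|\hat V-V^\star|\le\epsilon/4$.

The loop visits only first-stage decision nodes, which maximize. It starts with $f_v\ge\tau$ and preserves this inequality. If the test accepts, then $f_{v_1}>\tau-\Delta_j$. If it rejects, then $f_{v_1}<\tau\le f_v$, so $f_{v_2}=f_v\ge\tau$. Since $\sum_j\Delta_j\le\epsilon/2$, the returned action satisfies
\[
y(\hat x)\ge\hat V-\frac\epsilon4-\frac\epsilon2\ge V^\star-\epsilon .
\]
Thus the algorithm is $(\epsilon,\delta)$-PAC.

We count queries with Lemma~\ref{lem:regular}, again writing $\beta=1/2+\alpha$. The $m$ grid tests use
\[
O\bigl(m\,N^\beta(12/\epsilon)^p\log(4m/\delta)\bigr)=O\bigl(N^\beta(12/\epsilon)^{p+2}\log(2/\delta)\bigr)
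\]
queries. In iteration $j$ of the loop, $n(v_1)\le(2/3)^jN$ and $3/\Delta_j=(60p/\epsilon)\,r^{-(j-1)}$. Bernoulli's inequality gives $r^p\ge9/10$. So this iteration uses
\[
O\Bigl(N^\beta\Bigl(\frac{60p}\epsilon\Bigr)^p\Bigl(\frac{10}9\sqrt{\frac23}\Bigr)^j\Bigl(j+\log\frac2\delta\Bigr)\Bigr)
\]
queries. Since $\frac{10}9\sqrt{2/3}<0.91$, the sum over $j$ converges. The total is
\[
O\bigl(N^\beta(60p/\epsilon)^{p+2}\log(2/\delta)\bigr).
\]
By \eqref{eq:p} and $\alpha\le1/2$, both $60p$ and the implied constant are at most a fixed power of $1/\alpha$. Moreover, $p+2=O(\alpha^{-2}\log(1/\alpha))$. This gives the stated bound. \qed

\section{Proof of Proposition~\ref{prop:lower}}

Restrict attention to simulators of the form $Y(x,\xi)=u_x$ with $u\in\{0,1\}^N$. A query to $Y$ is then a query to $u$. The value $V^\star$ is a read-once AND--OR formula in the $N$ bits of $u$, and an estimate within $\epsilon<1/2$ determines it. \citet{barnum} prove that computing any read-once formula on $N$ variables with error at most $1/3$ takes $\Omega(\sqrt N)$ quantum queries. If all stages maximize, the formula is the OR of $N$ bits, which takes $\Omega(N)$ classical randomized queries. \qed

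\section{Proofs of Corollaries~\ref{cor:exponent} and~\ref{cor:mdp}}

Let $n=\log N$ and $L=1+\log(1/\epsilon)$, so that $L=o(n)$. For fixed $\delta$, the logarithm of the bound in Theorem~\ref{thm:main} is at most
\[
\frac n2+\alpha n+C\alpha^{-2}\log\frac1\alpha\Bigl(L+\log\frac1\alpha\Bigr)+O(1).
\]
With $\alpha=(L/n)^{1/4}$, this is $n/2+o(n)$. For fixed $\epsilon$, the choice $\alpha=n^{-1/3}(\log n)^{2/3}$ gives $n/2+O((n\log n)^{2/3})$. This proves Corollary~\ref{cor:exponent}(a).

For part (b), the maximizer runs Algorithm~\ref{alg:main} at each of its stages, on the problem that remains after the observed history. It uses optimality gap and risk level $\epsilon/(2T)$. All values lie in $[0,1]$, so each such move lowers the optimal value by at most $\epsilon/T$ in expectation. A move of the minimizer cannot lower the value, and a chance move preserves it in expectation. Summing over the stages gives $\mathbb E[Y]\ge V^\star-\epsilon$. Since $T\le\log_2N$, we have $\epsilon/(2T)\ge N^{-o(1)}$. Each remaining problem has at most $N$ action sequences, so the computation above bounds the total by $N^{1/2+o(1)}$ queries.

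For Corollary~\ref{cor:mdp}, let $\xi_t$ be the random bits of step $t$, and let $Y$ be the total reward divided by $H$. By backward induction, $HV_t(s)$ equals the reward collected along $s$ plus the optimal reward-to-go from the state that $s$ leads to. It therefore suffices to solve the multistage problem with gap $\epsilon/H$. Here $N=K^H\ge2^H$, so $\epsilon/H\ge N^{-o(1)}$. One query to $\mathcal Q$ takes $H$ calls to the transition program and $H$ more to erase the intermediate results. Since $H=N^{o(1)}$, Corollary~\ref{cor:exponent}(a) gives the claim. The argument for games is the same. \qed

\end{document}
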